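\documentclass[journal, onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Corollary}{Corollary}
\def\e{\mathbb{E}}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\L{\mathcal{L}}
\def\p{\partial}
\def\d{\mathrm{d}}

\begin{document}
\title{The Dispersion Term in Costa's Entropy Power Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $X$ be a random vector in $\R^n$ with finite second moment and let $Z$ be an independent standard Gaussian vector. Costa's entropy power inequality says that the curve $h(X+\sqrt tZ)$ lies below each of its tangents of the form $r+\frac n2\log(2\pi e(t+a))$. We find the sharp correction of order $\sqrt n$ to this inequality as $n\to\infty$. Up to $o(\sqrt n)$, uniformly in $X$, the entropy is at most the expected minimum of the tangents perturbed by an explicit Brownian process. This holds when the points of tangency are at relative distance much larger than $n^{-1/4}$ from $t$, and it fails at every fixed multiple of $n^{-1/4}$. We then show that no further constraint exists at this accuracy. On any set of at most $n^{1/3}$ times with the same separation, the attainable entropy values coincide, up to $o(\sqrt n)$, with those given by the Brownian formula. Finally, suppose that two such tangents with distinct limiting slopes pass within $O(\sqrt n)$ of the curve, one from each side. The rescaled second derivative then converges along subsequences to a multiple of a Gaussian convolution whose variance is explicit and optimal, and every derivative of order at least three changes sign.
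\end{abstract}

\section{Introduction}
\IEEEPARstart{L}{et} $X$ be a random vector in $\R^n$ with density $g$. With natural logarithms, its differential entropy, Fisher information and entropy power are
\begin{equation*}
h(X):=-\int g\log g\,\d x,\qquad J(X):=\int\frac{|\nabla g|^2}{g}\,\d x,\qquad N(X):=\frac{e^{2h(X)/n}}{2\pi e}.
\end{equation*}
The entropy power inequality (EPI) $N(X+Y)\ge N(X)+N(Y)$, for independent $X$ and $Y$, was stated by Shannon \cite{Shannon} and proved by Stam \cite{Stam} and Blachman \cite{Blachman}. One of its consequences is Stam's inequality
\begin{equation}\label{stam}
N(X)J(X)\ge n .
\end{equation}

More is true when one summand is Gaussian. Costa \cite{Costa} proved that $N(X+\sqrt tZ)$ is concave in $t$, and shorter proofs were given by Dembo \cite{Dembo} and Villani \cite{Villani}. Cheng and Geng \cite{CG} asked which further laws the curve $h(X+\sqrt tZ)$ obeys. For $n=1$ they determined the signs of its third and fourth derivatives. They conjectured that the Fisher information is log-convex and completely monotone in $t$, a question that goes back to McKean \cite{McKean}. The sign of the third derivative persists for $n\le4$ \cite{GYG}, but the conjectures do not hold in general. Gu and Sellke \cite{GS} found a law on the line whose fifth derivative has the wrong sign, and Zou \textit{et al.} \cite{Zou} showed that log-convexity fails for $n\ge2$. The underlying question remains: which functions of $t$ are entropy curves?

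For large $n$ and accuracy $o(n)$, the answer can be read from coding theory. The computations of Merhav \textit{et al.} \cite{MGS} and of Bustin and Shamai \cite{BS} show that superposition codes have asymptotically piecewise linear entropy power. At that accuracy, therefore, nothing can be added to Costa's EPI and \eqref{stam}. In a finite dimension, however, the curve is smooth and its corners must be rounded. Bounds on such transitions at the scale $n^{-1/2}$ in $t$ were obtained by Dytso \textit{et al.} \cite{Dytso}.

In this paper, we answer the question at accuracy $o(\sqrt n)$, for times whose relative spacing is much larger than $n^{-1/4}$. We prove a strengthening of Costa's EPI that gives the least possible rounding of a corner. We then show that it is complete: at such times, every entropy curve agrees with an explicit Brownian formula, and the formula is attained. We also describe the higher order derivatives inside a corner.

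The closest earlier results concern channel dispersion. The variance $V$ in our inequality is the dispersion of a layer of a spherical superposition code, as computed by Tuninetti \textit{et al.} \cite{Tuninetti}. For a single layer it is the dispersion of the Gaussian channel \cite{Hayashi,PPV}. For the Gaussian broadcast channel, Liu \textit{et al.} \cite{LHV} proved a converse of order $\sqrt n$, and Tan \cite{Tan} recently proved the matching second-order converse using entropy dissipation and Gaussian functional inequalities. Those theorems bound the rates of codes with given error probabilities. Here $X$ is arbitrary and comes with no message or auxiliary variable, so the two competing layers have to be extracted from the entropy curve itself.

Several of our tools are standard. We use the martingale property of the score (see Lehec \cite{Lehec}), concentration of posterior overlaps (see Barbier and Macris \cite{BM}), and the Poincar\'e inequality as a way to approximate a score by an affine function (see Johnson and Barron \cite{JB}).

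Section~\ref{sec:main} states the results and Section~\ref{sec:pre} collects the tools. The three theorems are proved in Sections~\ref{sec:t1}--\ref{sec:t3}. Section~\ref{sec:disc} shows that the scale $n^{-1/4}$ is optimal and works out an example. Section~\ref{sec:conc} concludes.

\section{The dispersion term}\label{sec:main}
Throughout, $X$ is a random vector in $\R^n$ with $\e|X|^2<\infty$. No bound on this moment is assumed, and $X$ need not have a density. Let $(B_t)$ be an independent standard Brownian motion in $\R^n$ and put
\begin{equation*}
Y_t:=X+B_t,\qquad h(t):=h(Y_t),\qquad J(t):=J(Y_t).
\end{equation*}
\underline{Notation}: $|\cdot|$ is the Euclidean or Hilbert--Schmidt norm, and $G\sim\mathcal N(0,1)$ is independent of everything else. The constant $C$ does not depend on $n$ and may change from line to line.

A \emph{Gaussian curve} is a function
\begin{equation*}
\ell(t)=r+\frac n2\log\big(2\pi e(t+a)\big),\qquad r\ge0,\ a\ge 0 .
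\end{equation*}
Its \emph{slope} at $t$ is $\theta_\ell(t):=t/(t+a)=2t\ell'(t)/n\in(0,1]$. The \emph{tangent} of $h$ at $\tau>0$ is
\begin{equation}\label{tangent}
\ell_\tau(t):=h(\tau)+\frac n2\log\Big(1+\frac{(t-\tau)J(\tau)}{n}\Big).
\end{equation}
This is a Gaussian curve: its parameter $a(\tau)=n/J(\tau)-\tau$ is nonnegative because $J(\tau)\le n/\tau$, and $r\ge0$ by \eqref{stam}. In terms of entropy power it is the usual tangent line. Hence Costa's EPI is the statement
\begin{equation}\label{costa}
h(t)\le\ell_\tau(t)\qquad\text{for all }t,\tau>0 .
\end{equation}

Let $W^\circ$ be a standard Brownian bridge on $[0,1]$ and let $\Xi(\theta):=W^\circ(\theta)+\theta G/\sqrt2$. An increment of $\Xi$ over an interval of length $\delta$ has variance
\begin{equation*}
V(\delta):=\delta-\delta^2/2 .
\end{equation*}
For a nonempty finite family $\L$ of Gaussian curves, define
\begin{equation}\label{Phi}
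\Phi_\L(t):=\e\min_{\ell\in\L}\big\{\ell(t)+\sqrt n\,\Xi(\theta_\ell(t))\big\}.
\end{equation}

We fix a positive sequence $\eta_n$ with
\begin{equation}\label{eta}
n^{1/4}\eta_n\to\infty .
\end{equation}
In Theorems~\ref{t1} and \ref{t2}, the terms $o(\sqrt n)$ depend only on this sequence. They are uniform in $X$, in the times and in the curves.

\begin{Theorem}\label{t1}
Let $t>0$, and let $\L$ be a nonempty finite family of tangents of $h$ at points $\tau$ with $|\tau/t-1|\ge\eta_n$. Then
\begin{equation}\label{main}
h(t)\le\Phi_\L(t)+o(\sqrt n).
\end{equation}
\end{Theorem}

For instance, suppose that two such tangents cross at time $t$ at height $y$, and that their slopes there differ by $\delta$. Costa's EPI gives $h(t)\le y$, whereas \eqref{main} gives
\begin{equation*}
h(t)\le y-\sqrt{\frac{n\,\delta(2-\delta)}{4\pi}}+o(\sqrt n).
\end{equation*}
The next theorem shows that \eqref{Phi} describes all entropy curves at separated times.

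\begin{Theorem}\label{t2}
Let $T\subset(0,\infty)$ be a nonempty set of at most $n^{1/3}$ times.
\begin{itemize}
\item[1.] Suppose that $|s/t-1|\ge\eta_n$ for all distinct $s,t\in T$. For every $X$ there is a family $\L$ of at most $|T|$ Gaussian curves such that
\begin{equation}\label{match}
\max_{t\in T}|h(t)-\Phi_\L(t)|=o(\sqrt n).
\end{equation}
\item[2.] For every nonempty family $\L$ of at most $n^{1/3}$ Gaussian curves there is an $X$ satisfying \eqref{match}. This part needs no separation.
\end{itemize}
\end{Theorem}

The last theorem looks inside a corner, which we place at $t=1$ by scaling.

\begin{Theorem}\label{t3}
Consider a sequence of vectors $X$ in $\R^n$ with tangents $\ell_-$ and $\ell_+$ at points $\tau_-\le1-\eta_n$ and $\tau_+\ge1+\eta_n$. Assume that
\begin{equation}\label{corner}
\ell_\pm(1)-h(1)=O(\sqrt n),\qquad\theta_{\ell_-}(1)-\theta_{\ell_+}(1)\to\delta>0,
\end{equation}
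and put $\sigma^2:=4V(\delta)/\delta^2$. Every subsequence has a further subsequence along which, for all $m\ge2$ and locally uniformly in $u$,
\begin{equation}\label{profile}
n^{-(m+1)/2}\,h^{(m)}\big(1+u/\sqrt n\big)\to-\frac\delta2\,p^{(m-2)}(u).
\end{equation}
Here $p$ is the density of $W+\sigma G$ for some real random variable $W$ independent of $G$. In particular, for each $m\ge3$ and all large $n$, $h^{(m)}$ takes both signs on $[1/2,2]$. For every $\delta\in(0,1]$ the case $W=0$ occurs, so $\sigma$ cannot be increased.
\end{Theorem}

\section{Preliminaries}\label{sec:pre}
\subsection{Properties of $f(y,t)$}
Let $\gamma_t$ be the density of $\mathcal N(0,tI)$ and let $f(y,t)=\e\gamma_t(y-X)$. This function is smooth and positive, and it solves $\p_tf=\frac12\Delta f$. Define
\begin{equation*}
S_t:=-\log f(Y_t,t),\qquad v_t:=\nabla\log f(Y_t,t),\qquad H_t:=-\nabla^2\log f(Y_t,t).
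\end{equation*}
Since $|\log f|$ grows at most quadratically in $y$, the variable $S_t$ is integrable, with mean $h(t)$. Differentiating $f$ gives
\begin{equation}\label{tweedie}
v_t=-\frac1t\,\e[B_t\mid Y_t],\qquad H_t=\frac It-\frac1{t^2}\operatorname{Cov}(B_t\mid Y_t).
\end{equation}
Thus $|v_t|/\sqrt n$ is bounded in every $L^p$ with $p<\infty$, uniformly in $n$, $X$ and $t\in[1/2,2]$. We use the classical identities \cite{Stam,Costa,Villani}
\begin{equation}\label{deriv}
h'(t)=\tfrac12J(t),\qquad J(t)=\e|v_t|^2=\e\operatorname{tr}H_t,\qquad J'(t)=-\e|H_t|^2 .
\end{equation}

\begin{Lemma}\label{l:der}
For each $k\ge0$ there is a constant $C_k$ such that $|J^{(k)}(t)|\le C_kn^{1+k/2}$ for all $n$, $X$ and $t\in[1/2,2]$. In particular, $\e|H_t|^2\le Cn^{3/2}$ on this interval.
\end{Lemma}
\begin{IEEEproof}
See Appendix~\ref{app:der}.
\end{IEEEproof}

\subsection{Estimates along a Brownian path}
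The next lemma gives pathwise versions of de Bruijn's identity and of the monotonicity of $J$.

\begin{Lemma}\label{l:path}
For $1/2\le s\le t\le2$,
\begin{align}
&\e\big|\,|v_t|^2+v_t\cdot B_t/t\,\big|\le Cn^{7/8},\label{p1}\\
&\e|(v_s-v_t)\cdot v_t|\le Cn^{7/8},\qquad\e|v_s-v_t|^2=J(s)-J(t),\label{p2}\\
&\e\big(|v_t|^2-|v_s|^2\big)_+\le Cn^{7/8},\label{p3}\\
&\e\Big(S_t-S_s-\frac12\int_s^t|v_r|^2\d r\Big)^2\le Cn(t-s).\label{p4}
\end{align}
\end{Lemma}
\begin{IEEEproof}
The increment $Y_t-Y_s$ is independent of $(X,B_s)$. By \eqref{tweedie}, conditionally on $(Y_s,Y_t)$ the vector $v_s+B_s/s$ is therefore centered, with covariance $I/s-H_s$. So $(v_s+B_s/s)\cdot v_t$ has mean zero, and by Lemma~\ref{l:der},
\begin{equation*}
\e|(v_s+B_s/s)\cdot v_t|\le\e\big[(2+|H_s|)^{1/2}|v_t|\big]\le(2+\e|H_s|)^{1/2}J(t)^{1/2}\le Cn^{7/8}.
\end{equation*}
The case $s=t$ is \eqref{p1}. Next, write
\begin{equation*}
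v_s-v_t=(v_s+B_s/s)-(v_t+B_t/t)-(B_s/s-B_t/t).
\end{equation*}
The last bracket is independent of $(X,B_t)$ and has law $\mathcal N(0,(1/s-1/t)I)$. Its inner product with $v_t$ has mean zero and $L^1$ norm at most $C\sqrt n$. Thus $(v_s-v_t)\cdot v_t$ has mean zero and satisfies the first bound in \eqref{p2}. The rest of \eqref{p2} and the bound \eqref{p3} follow from
\begin{equation}\label{pyth}
|v_s|^2-|v_t|^2=|v_s-v_t|^2+2(v_s-v_t)\cdot v_t .
\end{equation}

Finally, It\^o's formula and the heat equation give
\begin{equation*}
\d S_r=\Big(\frac12|v_r|^2-\frac{\Delta f}{f}(Y_r,r)\Big)\d r-v_r\cdot\d B_r .
\end{equation*}
Here $(\Delta f/f)(Y_r,r)=r^{-2}\e[|B_r|^2-nr\mid Y_r]$ has second moment at most $2n/r^2$, and $\e|v_r|^2\le n/r$. This proves \eqref{p4}.
\end{IEEEproof}

\subsection{The gap to a tangent}
Let $a=a(\tau)$ and $g:=\ell_\tau-h$. Then $2g'(s)=n/(s+a)-J(s)$ and $g(\tau)=g'(\tau)=0$. By \eqref{deriv},
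\begin{equation}\label{gap}
\big((s+a)^2g'(s)\big)'=\tfrac12\,\e|I-(s+a)H_s|^2\ge0 .
\end{equation}
Up to scaling, this is the concavity of $h(\sqrt\lambda X+\sqrt{1-\lambda}Z)$ in $\lambda$, which Cheng and Geng \cite{CG} showed to be equivalent to Costa's EPI. It gives $g'\le0$ before $\tau$ and $g'\ge0$ after $\tau$. In particular $a(\cdot)$ is nondecreasing.

\subsection{Gaussian tools}
The Gaussian Poincar\'e inequality, applied conditionally on $X$, reads
\begin{equation}\label{poincare}
\e\big|F(X,B_s)-\e[F(X,B_s)\mid X]\big|^2\le s\,\e|\nabla_bF(X,B_s)|^2
\end{equation}
for scalar or vector functions $F(x,b)$ that are smooth in $b$.

We also use Chatterjee's comparison bound \cite{Chatterjee}. If $U$ and $U'$ are Gaussian vectors in $\R^k$ with equal means, then
\begin{equation}\label{chat}
\big|\e\min_iU_i-\e\min_iU'_i\big|^2\le\log k\cdot\max_{i,j}\big|\e(U_i-U_j)^2-\e(U'_i-U'_j)^2\big| .
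\end{equation}

The last tool lets us discard curves from \eqref{Phi}. Let
\begin{equation*}
\omega(K):=\e\sup_{\theta,\theta'\in[0,1]}\big(|\Xi(\theta)-\Xi(\theta')|-K|\theta-\theta'|\big).
\end{equation*}
The paths of $\Xi$ are continuous and $\e\sup|\Xi|<\infty$, so $\omega(K)\to0$ as $K\to\infty$.

\begin{Lemma}\label{l:del}
Let $\tilde\L\subset\L$. Suppose that for each $\ell\in\L$ there is $\tilde\ell\in\tilde\L$ with $\ell(t)-\tilde\ell(t)\ge K\sqrt n\,|\theta_\ell(t)-\theta_{\tilde\ell}(t)|$. Then $0\le\Phi_{\tilde\L}(t)-\Phi_\L(t)\le\sqrt n\,\omega(K)$.
\end{Lemma}
\begin{IEEEproof}
In \eqref{Phi}, the term of $\tilde\ell$ exceeds that of $\ell$ by at most $\sqrt n$ times the supremum that defines $\omega(K)$.
\end{IEEEproof}

\section{Proof to Theorem~\ref{t1}}\label{sec:t1}
By scaling we take $t=1$. Replacing $\eta_n$ by $\min(\eta_n,n^{-1/8})$, we may assume that $\eta=\eta_n\to0$. Put $B:=B_1$.

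We write $o_1(b_n)$ for a random variable whose $L^1$ norm is $o(b_n)$. For random vectors, $U\simeq U'$ means $\e|U-U'|^2=o(n)$. All vectors below have second moment $O(n)$, so replacing one by an equivalent vector changes an inner product by $o_1(n)$.

The key lemma turns a nearly tight tangent into a bound on the random variable $S_1$.

\begin{Lemma}\label{l:key}
Consider a sequence of vectors $X$ and tangents $\ell=\ell_\tau$ with $|\tau-1|\ge\eta$ and $\ell(1)-h(1)=O(\sqrt n)$. Let $\theta:=\theta_\ell(1)$. There is a time $q$ between $1$ and $\tau$, with $\eta/2\le|q-1|\le\eta$, such that $\zeta:=-\e[v_q\mid X]$ satisfies
\begin{equation}\label{affine}
v_q\simeq-(\theta B+\zeta),\qquad|v_q|^2=\theta n+o_1(n).
\end{equation}
Moreover, there is a function $c=c(X)$ with $\e c=\ell(1)$ such that
\begin{equation}\label{major}
S_1\le\Lambda+o_1(\sqrt n),\qquad\Lambda:=c+\frac\theta2\big(|B|^2-n\big)+\zeta\cdot B .
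\end{equation}
\end{Lemma}
\begin{IEEEproof}
\emph{Step 1: a time at which the Hessian is almost scalar.}
Let $a=a(\tau)$, so that $\theta=1/(1+a)$. Put $g=\ell-h$ and $k(s):=\theta^2(s+a)^2g'(s)$. On $[1/2,2]$ the factor $\theta^2(s+a)^2$ lies in $[1/4,4]$. By \eqref{gap}, $k$ has constant sign between $1$ and $\tau$, and $|k|$ decreases as $s$ moves from $1$ to $\tau$. For $s$ in this range with $|s-1|\le\eta$, we get
\begin{equation*}
C\sqrt n\ge g(1)-g(s)\ge\tfrac14|s-1|\,|k(s)| .
\end{equation*}
Since $|1/(s+a)-\theta|\le2\eta$, it follows that
\begin{equation}\label{Jclose}
|J(s)-\theta n|\le\frac{C\sqrt n}{|s-1|}+2n\eta .
\end{equation}
On the part of this range where $\eta/2\le|s-1|\le\eta$, we have $|k|\le C\sqrt n/\eta$. The mean value theorem gives a point $q$ there with $k'(q)\le C\sqrt n/\eta^2$. By \eqref{gap} and \eqref{eta},
\begin{equation}\label{scalar}
\e|H_q-\theta I|^2\le C\sqrt n/\eta^2+Cn\eta^2=o(n).
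\end{equation}

\emph{Step 2: the score is almost affine.}
Apply \eqref{poincare} to $b\mapsto\nabla\log f(X+b,q)+\theta b$. Its Jacobian at $B_q$ is $\theta I-H_q$, so \eqref{scalar} gives $v_q\simeq-(\theta B_q+\zeta)$. Since $B_q\simeq B_q/q\simeq B$, the first claim in \eqref{affine} follows. By \eqref{p1},
\begin{equation*}
|v_q|^2=(\theta B+\zeta)\cdot B+o_1(n)=\theta n+o_1(n),
\end{equation*}
because $\zeta$ is independent of $B$ and $\e|\zeta|^2\le2n$.

\emph{Step 3: a time close to $1$.}
Define
\begin{equation*}
\epsilon_n:=n^{-1/8}+\frac1n\e\big||v_q|^2-\theta n\big|,\qquad x:=(n\epsilon_n)^{-1/2}.
\end{equation*}
Then $\epsilon_n\to0$, $x\sqrt n\to\infty$, and $x\le n^{-7/16}<\eta/2$ for large $n$. Let $s$ be the point between $1$ and $q$ with $|s-1|=x$. By \eqref{p2} and \eqref{Jclose}, $\e|v_s-v_q|^2=|J(s)-J(q)|=o(n)$. Hence $v_s\simeq-(\theta B_s+\zeta)$.

Now apply \eqref{poincare} to $b\mapsto\log f(X+b,s)+\theta|b|^2/2+\zeta\cdot b$. This gives
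\begin{align}
S_s&=\e[S_s\mid X]+\frac\theta2\big(|B_s|^2-ns\big)+\zeta\cdot B_s+o_1(\sqrt n)\notag\\
&=\e[S_s\mid X]+\frac\theta2\big(|B|^2-n\big)+\zeta\cdot B+o_1(\sqrt n).\label{Ss}
\end{align}
In the second line we used that the two martingales change by $O(\sqrt{nx})$ in $L^2$ between the times $s$ and $1$.

\emph{Step 4: from $s$ to $1$.}
Let $r$ lie between $1$ and $s$. If $\tau>1$, then $r\le q$, and \eqref{p3} gives $\e(\theta n-|v_r|^2)_+\le Cn\epsilon_n$. If $\tau<1$, then $r\ge q$, and \eqref{p3} gives $\e(|v_r|^2-\theta n)_+\le Cn\epsilon_n$. In both cases \eqref{p4} yields
\begin{equation*}
S_1\le S_s+\frac{\theta n}2(1-s)+R,\qquad\e|R|\le Cxn\epsilon_n+C\sqrt{nx}=o(\sqrt n).
\end{equation*}
Together with \eqref{Ss}, this is \eqref{major} with $c=\e[S_s\mid X]+\theta n(1-s)/2$. As $\ell$ is concave and $\ell'(1)=\theta n/2$,
\begin{equation*}
\e c\le\ell(s)+\ell'(1)(1-s)\le\ell(1).
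\end{equation*}
Adding a nonnegative constant to $c$ makes its mean equal to $\ell(1)$.
\end{IEEEproof}

We can now prove Theorem~\ref{t1}.
\begin{IEEEproof}
\emph{Reduction to two tangents.}
Let $\ell,\tilde\ell\in\L$ touch $h$ on the same side of $1$, and let $\tilde\ell$ touch at the point $\tilde\tau$ nearer to $1$. By \eqref{costa}, $\ell(\tilde\tau)\ge\tilde\ell(\tilde\tau)$. Since $a(\cdot)$ is monotone, $\ell-\tilde\ell$ increases as $s$ moves from $\tilde\tau$ to $1$. If $\theta$ and $\tilde\theta$ are the slopes at $1$, then for $|s-1|\le\eta$,
\begin{equation*}
|\ell'(s)-\tilde\ell'(s)|=\frac{n|\theta-\tilde\theta|}{2(1+(s-1)\theta)(1+(s-1)\tilde\theta)}\ge\frac n8|\theta-\tilde\theta| .
\end{equation*}
So Lemma~\ref{l:del} applies with $K=\eta\sqrt n/8\to\infty$, and we may keep only the nearest tangent on each side. If one tangent remains, \eqref{main} follows from \eqref{costa}.

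Otherwise call the two tangents $\ell_-$ and $\ell_+$. Their slopes at $1$ satisfy $\theta_-\ge\theta_+$. With $\delta=\theta_--\theta_+$, we must show that
\begin{equation}\label{two}
h(1)\le\ell_-(1)-\e\big(\ell_-(1)-\ell_+(1)+\sqrt{nV(\delta)}\,G\big)_++o(\sqrt n).
\end{equation}
Suppose that \eqref{two} fails by $\epsilon\sqrt n$ along a sequence with $n\to\infty$, for some $\epsilon>0$. The gaps $g_\pm=\ell_\pm(1)-h(1)$ are nonnegative. Lowering the smaller gap to zero shows that
\begin{equation*}
\Phi_{\{\ell_-,\ell_+\}}(1)\ge h(1)-\e\big(\sqrt{nV(\delta)}\,G-\max(g_-,g_+)\big)_+ .
\end{equation*}
Hence both gaps are $O(\sqrt n)$ along this sequence. Lemma~\ref{l:key} then provides $q_\pm$, $\zeta_\pm$, $c_\pm$ and $\Lambda_\pm$.

\emph{The variance.}
Put $v_\pm:=v_{q_\pm}$ and $\xi:=\zeta_--\zeta_+$. We compute $|v_--v_+|^2$ in two ways. By \eqref{pyth}, \eqref{p2} and \eqref{affine}, it equals $\delta n+o_1(n)$. By \eqref{affine} alone, it equals
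\begin{equation*}
|\delta B+\xi|^2+o_1(n)=\delta^2n+|\xi|^2+o_1(n).
\end{equation*}
Therefore
\begin{equation}\label{xi}
|\xi|^2=(\delta-\delta^2)n+o_1(n).
\end{equation}

Now $\Lambda_--\Lambda_+=c_--c_++\sqrt n\,\Gamma$, where
\begin{equation}\label{Gamma}
\Gamma:=\frac1{\sqrt n}\Big(\frac\delta2\big(|B|^2-n\big)+\xi\cdot B\Big).
\end{equation}
Given $X$, rotate coordinates so that $\xi$ lies on the first axis. The first coordinate contributes $O(1)$ to $|B|^2-n$, and the other coordinates obey the central limit theorem independently of it. So the conditional law of $\Gamma$ is within $L^1$-Wasserstein distance
\begin{equation*}
o(1)+\Big|\,|\xi|/\sqrt n-\sqrt{\delta-\delta^2}\,\Big|
\end{equation*}
of the centered normal law with variance $\delta^2/2+\delta-\delta^2=V(\delta)$. By \eqref{xi}, the mean of this distance tends to zero.

\emph{Conclusion.}
By \eqref{major},
\begin{align*}
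h(1)&\le\e\min(\Lambda_-,\Lambda_+)+o(\sqrt n)\\
&=\ell_-(1)-\e\big(c_--c_++\sqrt n\,\Gamma\big)_++o(\sqrt n)\\
&=\ell_-(1)-\e\big(c_--c_++\sqrt{nV(\delta)}\,G\big)_++o(\sqrt n).
\end{align*}
Jensen's inequality in $X$ now gives \eqref{two} along the sequence, a contradiction.
\end{IEEEproof}

\section{Proof to Theorem~\ref{t2}}\label{sec:t2}
\subsection{From a random vector to Gaussian curves}
We take the tangents at the points of $T$ and raise them by suitable amounts.
\begin{IEEEproof}[Proof of part 1]
For $x\in[0,n]^T$ let $\L_x:=\{\ell_\tau+x_\tau:\tau\in T\}$ and $D_t(x):=\Phi_{\L_x}(t)-h(t)$. Consider the map whose $t$-th coordinate is the projection of $x_t-D_t(x)$ onto $[0,n]$. It is continuous, so it has a fixed point $x$ by Brouwer's theorem. For each $t\in T$, either $D_t(x)=0$, or $x_t=0$ and $D_t(x)>0$, or $x_t=n$ and $D_t(x)<0$.

The second case is impossible, because $\Phi_{\L_x}(t)\le\ell_t(t)+x_t=h(t)+x_t$.

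In the third case, for large $n$, some other curve of $\L_x$ lies below $h(t)+n/2$ at time $t$. Otherwise we would have $D_t(x)\ge n/2-\sqrt n\,\e\sup|\Xi|>0$. Lemma~\ref{l:del} with $K=\sqrt n/2$ then lets us delete $\ell_t+n$ at a cost of $o(\sqrt n)$. The remaining curves are raised tangents at points $\tau$ with $|\tau/t-1|\ge\eta_n$. Raising a curve cannot decrease $\Phi$, so Theorem~\ref{t1} gives $D_t(x)\ge-o(\sqrt n)$.
\end{IEEEproof}

\subsection{From Gaussian curves to a random vector}
The construction is a superposition code \cite{Cover}, conditioned so that the distances from a codeword to its cloud centers hardly fluctuate. The next lemma bounds the cost of this conditioning.

\begin{Lemma}\label{l:event}
Let $k\le n^{1/3}+1$, and let $z_1,\dots,z_k$ be the values of a standard Brownian motion in $\R^n$ at times $0\le a_1<\dots<a_k$. Let $A$ be the event that, for all $i\le j$,
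\begin{equation*}
\big||z_j|^2-na_j\big|\le5ka_j,\qquad|z_i\cdot z_j-na_i|\le n^{3/4}\sqrt{a_ia_j}.
\end{equation*}
Then $\P(A)\ge n^{-2k}$ for all $n$ larger than an absolute constant.
\end{Lemma}
\begin{IEEEproof}
See Appendix~\ref{app:event}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of part 2]
\emph{Step 1: ordering the curves.}
If two curves have parameters $a\ge\tilde a$ and $r\ge\tilde r$, then at every time $\ell-\tilde\ell\ge\frac n2\log(\tilde\theta/\theta)\ge\frac n2(\tilde\theta-\theta)$. By Lemma~\ref{l:del}, we may keep only the curves that are minimal for this partial order. We then add a curve with $r=0$ and with $a$ so large that $\Phi_\L$ changes by at most $1$ on $T$. We are left with $k\le n^{1/3}+1$ curves $\ell_j$ whose parameters satisfy
\begin{equation*}
a_1<\dots<a_k,\qquad r_1\ge\dots\ge r_k=0 .
\end{equation*}
Put $M_k=1$ and $M_j=M_{j+1}\lceil e^{r_j-r_{j+1}}\rceil$. Replacing $r_j$ by $\log M_j$ changes $\Phi_\L$ by at most $k\log2$. So we assume that $r_j=\log M_j$.

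\emph{Step 2: a random tree.}
Build a tree $\mathcal C$ with $M_j$ nodes at level $j$. The root, at level $k$, is placed at the origin. Each node at level $j+1$ has $M_j/M_{j+1}$ children, displaced from it by independent $\mathcal N(0,(a_{j+1}-a_j)I)$ vectors.

Choose a leaf uniformly, and let $X$ be its position plus an independent $\mathcal N(0,a_1I)$ vector. Let $u_j$ be the position of its ancestor at level $j$. The vectors $z_j:=X-u_j$ have the law described in Lemma~\ref{l:event}. Let $F_t$ be the density of $Y_t$ given $\mathcal C$, and define
\begin{equation*}
\tilde S_t:=-\log F_t(Y_t),\qquad\Lambda_j:=r_j-\log\gamma_{t+a_j}(Y_t-u_j),\qquad L_t:=\min_j\Lambda_j .
\end{equation*}
We claim that
\begin{equation}\label{tree}
\e\,e^{|\tilde S_t-L_t|}\le2k .
\end{equation}

First, let $F^{j}_t$ be the density of $Y_t$ given $\mathcal C$ and the ancestor at level $j$. Since $F_t\ge F_t^j/M_j$,
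\begin{equation*}
\e\,e^{\tilde S_t-\Lambda_j}\le\e\,\frac{\gamma_{t+a_j}(Y_t-u_j)}{F^j_t(Y_t)}=1 .
\end{equation*}
Summing over $j$ gives $\e\,e^{\tilde S_t-L_t}\le k$.

Second, $F_t(y)$ is the average of $\gamma_{t+a_1}(y-w)$ over the positions $w$ of the leaves. Condition on the chosen leaf, on $u_1,\dots,u_k$ and on $Y_t$. A leaf whose nearest common ancestor with the chosen leaf is at level $j$ then has law $\mathcal N(u_j,(a_j-a_1)I)$. Such leaves form a fraction at most $1/M_j$ of all leaves. So the conditional mean of $F_t(Y_t)$ is at most $\sum_je^{-\Lambda_j}\le ke^{-L_t}$. Thus $\e\,e^{L_t-\tilde S_t}\le k$, and \eqref{tree} follows.

\emph{Step 3: conditioning.}
Let $\e_A$ denote expectation given the event $A$. Let $f_t$ be the density of $Y_t$ given $\mathcal C$ and $A$, and let $S_t=-\log f_t(Y_t)$. Since $f_t\le F_t/\P(A\mid\mathcal C)$,
\begin{equation*}
\e_A\,e^{\tilde S_t-S_t}\le\e_A\frac1{\P(A\mid\mathcal C)}\le\frac1{\P(A)},\qquad\e_A\,e^{S_t-\tilde S_t}=1 .
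\end{equation*}
With \eqref{tree} and the Cauchy--Schwarz inequality, this gives
\begin{equation*}
\sum_{t\in T}\e_A\,e^{|S_t-L_t|/2}\le\frac{2|T|\sqrt k}{\P(A)} .
\end{equation*}
Fix a tree for which the same bound holds conditionally on $\mathcal C$. The required vector is $X$ under its law given this tree and $A$, and it has a finite second moment. By Jensen's inequality and Lemma~\ref{l:event},
\begin{equation}\label{hL}
\big|h(t)-\e_A[L_t\mid\mathcal C]\big|\le Cn^{1/3}\log n,\qquad t\in T .
\end{equation}

\emph{Step 4: the Brownian bridge.}
Fix values $z_1,\dots,z_k$ in $A$. Write $B_t=\sqrt tZ$, $\theta_j=t/(t+a_j)$ and $\zeta_j=\sqrt t\,z_j/(t+a_j)$. Expanding $|z_j+B_t|^2$ gives
\begin{equation*}
\Lambda_j=\ell_j(t)+\frac{\theta_j}2\big(|Z|^2-n\big)+\zeta_j\cdot Z+O(k),
\end{equation*}
and for $i\le j$ we have
\begin{equation*}
\zeta_i\cdot\zeta_j=n\,\theta_j(1-\theta_i)+O(n^{3/4}).
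\end{equation*}
Both error constants are absolute. The number $\theta_j(1-\theta_i)$ is the covariance of $W^\circ(\theta_i)$ and $W^\circ(\theta_j)$.

The vectors $\zeta_j$ lie in a subspace of dimension $k$, which contributes $O(\sqrt k)$ in $L^1$ to $|Z|^2-n$. By the central limit theorem on the orthogonal complement, we may replace $|Z|^2-n$ by $\sqrt{2n}\,G$ at a cost of $o(\sqrt n)$. By \eqref{chat}, we may then replace $\zeta_j\cdot Z$ by $\sqrt n\,W^\circ(\theta_j)$ at a cost of $O(n^{3/8}\sqrt{\log n})$. Hence the mean of $L_t$ over the noise is $\Phi_\L(t)+o(\sqrt n)$, uniformly on $A$. Together with \eqref{hL}, this proves \eqref{match}.
\end{IEEEproof}

\section{Proof to Theorem~\ref{t3}}\label{sec:t3}
The idea is that, inside a corner, a shift of time acts on the score in the same way as a shift of the Gaussian variable $\Gamma$.

\begin{IEEEproof}
We keep the notation of Section~\ref{sec:t1} and pass to a subsequence along which $\theta_-\to\alpha$ and $\theta_+\to\beta$. Then $\delta=\alpha-\beta$, and $\Gamma$ converges in law to $\mathcal N(0,V)$, where $V=V(\delta)$.

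\emph{Step 1: the score in the window.}
For $u$ in a fixed bounded interval put $s=1+u/\sqrt n$ and $\rho_u:=|v_s|^2/n$. For large $n$ we have $q_-<s<q_+$. By \eqref{p3} and \eqref{affine}, for $u<u'$ and up to errors $o_1(1)$,
\begin{equation}\label{mono}
\beta\le\rho_{u'}\le\rho_u\le\alpha .
\end{equation}
By \eqref{p1}, \eqref{p2} and \eqref{affine},
\begin{align*}
-v_s\cdot B&=n\rho_u+o_1(n),\\
-v_s\cdot(\delta B+\xi)&=v_s\cdot(v_--v_+)+o_1(n)=n(\rho_u-\beta)+o_1(n).
\end{align*}
Therefore
\begin{equation}\label{field}
-v_s\cdot(\delta B/2+\xi)=n\big((1-\delta/2)\rho_u-\beta\big)+o_1(n).
\end{equation}

\emph{Step 2: integration by parts.}
Fix $u<u'$, with corresponding times $s<s'$. Let $D:=\delta B_s/2+\xi$ and
\begin{equation*}
\Gamma_s:=\frac1{\sqrt n}\Big(\frac{D\cdot B_s}s-\frac{\delta n}2\Big).
\end{equation*}
Comparing with \eqref{Gamma}, we see that $\Gamma_s-\Gamma\to0$ in $L^2$. Gaussian integration by parts in $B_s$, with $X$ and $B_{s'}-B_s$ held fixed, gives $\sqrt n\,\e[F\,\Gamma_s]=\e[D\cdot\nabla F]$. We take $F=Q\,\chi(\Gamma_s)$, where $\chi\in C_c^\infty(\R)$ and $Q:=(S_{s'}-S_s)/\sqrt n$. By \eqref{p4}, \eqref{field} and \eqref{xi},
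\begin{align*}
Q&=\frac12\int_u^{u'}\rho_w\,\d w+o_1(1),\\
D\cdot\nabla Q/\sqrt n&=(1-\delta/2)(\rho_{u'}-\rho_u)+o_1(1),\\
D\cdot\nabla\Gamma_s/\sqrt n&=V+o_1(1).
\end{align*}
The first error tends to zero in $L^2$ by \eqref{p4}. So does the third, because it is bounded in $L^4$. Hence
\begin{equation}\label{weak}
(2-\delta)\,\e[(\rho_{u'}-\rho_u)\chi(\Gamma)]=\int_u^{u'}\e\big[\rho_w\big(\Gamma\chi(\Gamma)-V\chi'(\Gamma)\big)\big]\d w+o(1).
\end{equation}

\emph{Step 3: the limit.}
Let $\varphi$ be the density of $\mathcal N(0,V)$. Along a further subsequence, the measures $\e[\rho_u;\Gamma\in\d y]\,\d u$ converge vaguely on $\R^2$. By \eqref{mono}, the limit has the form $\psi(u,y)\varphi(y)\,\d y\,\d u$, where $\beta\le\psi\le\alpha$ and $\psi$ is nonincreasing in $u$. Since $(y\chi-V\chi')\varphi=-V(\chi\varphi)'$, equation \eqref{weak} gives
\begin{equation*}
(2-\delta)\,\p_u\psi=V\,\p_y\psi
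\end{equation*}
in the sense of distributions. As $V/(2-\delta)=\delta/2$, we obtain $\psi(u,y)=\Psi(u+2y/\delta)$ for a nonincreasing function $\Psi$. Thus
\begin{equation}\label{Jlimit}
J(1+u/\sqrt n)/n=\e\rho_u\to\e\,\Psi(u+\sigma G)
\end{equation}
weakly in $u$. By Lemma~\ref{l:der}, each $u$-derivative of the left side is bounded uniformly in $n$. So \eqref{Jlimit} holds locally uniformly, together with all derivatives.

By \eqref{Jclose}, the limit tends to $\alpha$ as $u\to-\infty$ and to $\beta$ as $u\to+\infty$. Hence $\Psi(u)=\beta+\delta\,\P(W>u)$ almost everywhere, for some random variable $W$. Differentiating \eqref{Jlimit} gives \eqref{profile}. For $m\ge3$, the function $p^{(m-2)}$ has integral zero and is not identically zero, so it takes both signs. Since the first subsequence was arbitrary, $h^{(m)}$ takes both signs for all large $n$.

\emph{Step 4: the case $W=0$.}
Take two Gaussian curves that cross at $t=1$. The first has $a=0$. The second has $r=0$ and $a=\delta/(1-\delta)$, or $a=n$ if $\delta=1$. Apply part 2 of Theorem~\ref{t2} with a set $T$ made of two parts:
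\begin{itemize}
\item the points $\tau$ and $\tau\pm1/4$, for $\tau=1/2$ and $\tau=2$;
\item the points $1+u/\sqrt n$ with $u\in n^{-1/8}\mathbb Z$ and $|u|\le n^{1/8}$.
\end{itemize}
At the three points around each $\tau$, the entropy is within $o(\sqrt n)$ of the lower curve $\ell$. Applying \eqref{costa} at $t=\tau\pm1/4$ gives $J(\tau)=2\ell'(\tau)+o(\sqrt n)$. So \eqref{corner} holds with $\tau_-=1/2$ and $\tau_+=2$, where we have again assumed that $\eta_n\to0$.

On the second part of $T$, for bounded $u$,
\begin{equation*}
\frac{h(1+u/\sqrt n)-\ell(1)}{\sqrt n}=\e\min\Big\{\frac u2,\ \frac{(1-\delta)u}2+\sqrt V\,G\Big\}+o(1).
\end{equation*}
Since $h$ is concave, the derivatives converge as well. Thus $J(1+u/\sqrt n)/n\to1-\delta+\delta\,\P(\sigma G>u)$, which is the case $W=0$.
\end{IEEEproof}

\section{Further Discussion}\label{sec:disc}
\subsection{The scale $n^{-1/4}$}
A corner has width of order $n^{-1/2}$, so one might expect Theorem~\ref{t1} to hold whenever $n^{1/2}\eta_n\to\infty$. In fact condition \eqref{eta} cannot be relaxed.

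\begin{Proposition}\label{prop}
For every $\kappa>0$ there is $c>0$ with the following property. For all large $n$, some $X$ satisfies $h(1)\ge\Phi_\L(1)+c\sqrt n$, where $\L$ consists of its tangents at $\tau_\pm=1\pm\kappa n^{-1/4}$.
\end{Proposition}
\begin{IEEEproof}
Fix $x>0$ and let $\mu(x,w):=\e(\sqrt w\,G-x)_+$. Let $\ell^{(2)}$ be the curve with $r=0$ and $a=n$. Let $\ell^{(1)}$ be the curve with $a=0$ and $\ell^{(1)}(1)=\ell^{(2)}(1)-x\sqrt n$. We measure all entropies from the value $\ell^{(1)}(1)$.

Let $e_n=o(\sqrt n)$, with $e_n\ge1$, bound the error in part 2 of Theorem~\ref{t2}. Put $b=\sqrt{e_n/n}=o(n^{-1/4})$. Apply that part to $\{\ell^{(1)}\}$ and to $\{\ell^{(1)},\ell^{(2)}\}$, at the times $1$, $\tau_\pm$, $\tau_\pm+b$ and $\tau_\pm-b$. Let $X$ be the equal mixture of the two resulting laws. Its entropy curve is within $\log2$ of the average of their curves. Hence
\begin{equation*}
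h(1)=-\tfrac12\sqrt n\,\mu(x,\tfrac12)+o(\sqrt n).
\end{equation*}
At the three times below $1$ we have $h(s)=\frac n2\log s+O(e_n)$. At the three times above $1$ we have $h(s)=\frac n4\log s+\frac x2\sqrt n+O(e_n)$.

Since $h$ is concave, $h'(\tau_\pm)$ lies between the two adjacent difference quotients. These determine it up to $O(e_n/b+nb)=o(n^{3/4})$. Therefore $J(\tau_-)=n/\tau_-+o(n^{3/4})$ and $J(\tau_+)=n/(2\tau_+)+o(n^{3/4})$. Substituting in \eqref{tangent} gives
\begin{equation*}
\ell_{\tau_-}(1)=o(\sqrt n),\qquad\ell_{\tau_+}(1)=\Big(\frac x2+\frac{\kappa^2}{16}\Big)\sqrt n+o(\sqrt n).
\end{equation*}
The difference of the slopes tends to $1/2$, and $V(1/2)=3/8$. So
\begin{equation*}
\Phi_\L(1)=-\tfrac12\sqrt n\,\mu\big(x+\tfrac{\kappa^2}8,\tfrac32\big)+o(\sqrt n).
\end{equation*}
Comparing Gaussian tails, $\mu(x+\kappa^2/8,3/2)>\mu(x,1/2)$ once $x$ is large enough.
\end{IEEEproof}

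\subsection{An extremal problem}
For fixed times and fixed real weights $w_i$, Theorem~\ref{t2} reduces the supremum of $\sum_iw_ih(t_i)$ over all $X$ to a finite-dimensional problem, up to $o(\sqrt n)$. The following case has a closed form.

\begin{Corollary}
Fix $0<t_-<t<t_+$. As $n\to\infty$,
\begin{equation*}
\sup_X\big\{2h(t)-h(t_-)-h(t_+)\big\}=\frac n2\log\frac t{t_-}-\sqrt{\frac n\pi}+o(\sqrt n).
\end{equation*}
\end{Corollary}
\begin{IEEEproof}
The expression in braces equals $\frac n2\log(t/t_-)-d_--d_+$, where
\begin{equation*}
d_-=h(t_-)+\frac n2\log\frac t{t_-}-h(t),\qquad d_+=h(t_+)-h(t).
\end{equation*}
By \eqref{tangent} and \eqref{costa}, the gaps $g_\pm=\ell_{t_\pm}(t)-h(t)$ satisfy $0\le g_\pm\le d_\pm$. For the upper bound we may assume that $d_\pm=O(\sqrt n)$. Then $d_\pm-g_\pm=O(\sqrt n)$, so \eqref{tangent} forces the two slopes to tend to $1$ and $0$. Since $2\min(x,y)=x+y-|x-y|$, Theorem~\ref{t1} gives
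\begin{equation*}
g_-+g_+\ge\e\big|g_--g_++\sqrt{n/2}\,G\big|-o(\sqrt n)\ge\sqrt{n/\pi}-o(\sqrt n).
\end{equation*}
For the lower bound, apply part 2 of Theorem~\ref{t2} to two curves with $a=0$ and $a=n$ that cross at $t$.
\end{IEEEproof}

\section{Conclusion}\label{sec:conc}
In high dimension, the entropy along the heat flow obeys one law beyond Costa's and Stam's inequalities at accuracy $o(\sqrt n)$, as long as it is sampled at no more than $n^{1/3}$ times with relative spacing much larger than $n^{-1/4}$. This law is the rounding of corners expressed by \eqref{Phi}. Inside a corner satisfying \eqref{corner}, the higher order derivatives are asymptotically those of a Gaussian mixture.

Two questions are left open. Our converse gives no explicit remainder, and the true order of the error in \eqref{main} is not known to us. Also, Theorem~\ref{t2} does not describe entropy curves on grids of spacing $O(n^{-1/4})$. The example in Proposition~\ref{prop} is a mixture, and it is natural to ask whether averages of the functions $\Phi_\L$ suffice at every resolution.

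\appendices
\section{Proof to Lemma~\ref{l:der}}\label{app:der}
We use the moment argument of \cite{Costa} and \cite[Proposition 2]{CG}, keeping track of the dimension.
\begin{IEEEproof}
All norms below are $L^p$ norms with $p<\infty$, and $t\in[1/2,2]$. Evaluated at $B_t$, the function $\p_t\log\gamma_t$ equals $(|B_t|^2-nt)/(2t^2)$ and has norm $O(n^{1/2})$. For $j\ge2$, the norm of $\p_t^j\log\gamma_t$ is $O(n)$, hence $O(n^{j/2})$. By the chain rule, $\p_t^j\gamma_t/\gamma_t$ has norm $O(n^{j/2})$. Since $\nabla\gamma_t(b)=-b\,\gamma_t(b)/t$, the norm of $|\p_t^j\nabla\gamma_t|/\gamma_t$ is $O(n^{(j+1)/2})$.

The ratios $\p_t^jf/f$ and $\p_t^j\nabla f/f$, evaluated at $Y_t$, are the conditional expectations of the corresponding ratios for $\gamma_t$. By Jensen's inequality they obey the same bounds.

The $k$-th time derivative of $|\nabla f|^2/f$ is a fixed linear combination of terms
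\begin{equation*}
f\ \frac{\p_t^i\nabla f}{f}\cdot\frac{\p_t^j\nabla f}{f}\ \prod_\nu\frac{\p_t^{l_\nu}f}{f},\qquad i+j+\sum_\nu l_\nu=k .
\end{equation*}
By H\"older's inequality, each term has $L^1(\d y)$ norm $O(n^{1+k/2})$. These bounds hold for every $k$ and uniformly in $t$, so they also justify differentiation under the integral sign.
\end{IEEEproof}

\section{Proof to Lemma~\ref{l:event}}\label{app:event}
\begin{IEEEproof}
Put $z_0=0$ and $a_0=0$. We impose the conditions $||z_j|^2-na_j|\le5ja_j$ one at a time. Suppose that the condition holds for $j-1$, so that $|z_{j-1}|^2\le2na_j$ for large $n$. Write $z_j=z_{j-1}+\sqrt b\,Z$ with $b=a_j-a_{j-1}$, and choose the first axis along $z_{j-1}$. Then
\begin{equation*}
|z_j|^2-|z_{j-1}|^2-nb=2\sqrt b\,|z_{j-1}|Z_1+bZ_1^2+b\Big(\sum_{i\ge2}Z_i^2-n\Big).
\end{equation*}
With conditional probability at least $c/n$, where $c>0$ is absolute, we have $|Z_1|\le n^{-1/2}$ and $|\sum_{i\ge2}Z_i^2-n|\le1$. The right side is then at most $(2\sqrt2+2)a_j\le5a_j$ in absolute value. So all the conditions on the norms hold with probability at least $(c/n)^k$.

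Next, $z_i\cdot z_j-na_i$ is a sum of $n$ independent centered variables with subexponential norm at most $C\sqrt{a_ia_j}$. By Bernstein's inequality, the probability that some condition on the inner products fails is at most $2k^2e^{-c'\sqrt n}$, with $c'>0$ absolute. Since $k\log n=o(\sqrt n)$, we conclude that $\P(A)\ge(c/n)^k-2k^2e^{-c'\sqrt n}\ge n^{-2k}$ for large $n$.
\end{IEEEproof}

\end{document}
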